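\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\pa}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{The Number of Runs Needed to Fill the Output Space\\ of a One-to-One Nonlinear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
An output space-filling design is a set of runs of a computer model whose outputs come within $\epsilon$ of everything the model can produce. If the output manifold can be covered by $M$ balls of radius $\epsilon$, an experimenter who knew the model would need $O(M)$ runs. Learning a model with $m$ parameters and $s$th derivatives bounded by $\Lambda$ takes about $T=(\Lambda/\epsilon)^{m/s}$ runs, which can be far more. We determine the worst-case cost of the design problem for one-to-one models in fixed dimension $m\ge2$. We assume that $\Lambda$ is known and that the output manifold is regular at scale $\epsilon$, which is automatic when there are $m$ outputs. For $M$ between a constant and $T$, the optimal deterministic cost is of order $M^{1/m}T^{1-1/m}$. A derivative-free algorithm attains it. The lower bound holds even if runs return all derivatives exactly and the model is a smooth diffeomorphism onto a known cube. Randomization saves at most a constant factor when $m\ge3$, and at most a factor of order $\log^2(2T/M)$ when $m=2$.
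\end{abstract}

\section{Introduction}\label{sec:intro}

A deterministic simulation code is a function $f$ from a parameter space $\pa\subset\R^m$ to $\R^n$. In many studies the object of interest is the set $\M=f(\pa)$ of possible model behaviors. \citet{rzq} pointed out that evenly spread parameters can give a misleading picture of $\M$, and proposed spreading the outputs evenly instead. Their illustration is the model
\begin{equation}\label{eq:exp}
f(\theta_1,\theta_2)=\big(e^{-t\theta_1}+e^{-t\theta_2}\big)_{t=1,2,4},\qquad \theta\in[0,L]^2,
\end{equation}
with $L=100$. Almost all of the area of $\M$ comes from one small corner of the parameter space, so almost all runs of a traditional design are wasted.

The aim of \citet{rzq} was to represent $\M$ with the minimal number of design points. They gave a resampling algorithm and a convergence bound for it, but left open what that minimal number is. There are two natural candidates. One is the number $M$ of balls of radius $\epsilon$ needed to cover $\M$. This is the order of the cost when $f$ is known. The other is the size $T$ of a parameter grid fine enough to interpolate $f$ to accuracy $\epsilon$, after which a design can be read off the interpolant. The interesting case is $T\gg M$. How much of the gap can a sequential procedure close?

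In this paper we answer this question for one-to-one models, the setting of \citet{rzq}, with fixed $m\ge2$, a known smoothness bound, and a regularity condition on $\M$. For $M$ between a constant and $T$, the worst-case number of runs of the best deterministic procedure is of order
\begin{equation}\label{eq:law}
M^{1/m}\,T^{1-1/m}.
\end{equation}
Derivatives do not lower this order. Neither does randomization, except possibly by a squared logarithm when $m=2$. Example~\ref{eg:needed} shows that the cost returns to order $T$ if we give up injectivity, the regularity of $\M$, or sequential choice of the runs.

The algorithm runs the model on the boundaries of cubes. For a one-to-one model, a topological test on the boundary outputs shows whether the interior can produce anything new, and only $O(M)$ cubes of each size fail the test. For the lower bound we hide the preimage of a piece of $\M$ at the end of a long thin tube. The main difficulty is that a one-to-one map must make progress along the tube. An experimenter who could compare the progress at different points could sample at random and continue from the best point, as in \citet{aldous}. We show that a smooth random perturbation makes such comparisons impossible, even with exact derivatives.

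Output space-filling designs were developed further by \citet{lu} and \citet{wang}, who assess their methods numerically. For reachable sets of differential equations, \citet{liu} prove nearly matching bounds for independent sampling; adaptive schemes are outside the scope of their lower bound. The closest results concern the computation of a single Brouwer fixed point on a grid of side $R$. This takes order $R^{m-1}$ evaluations, both deterministically \citep{hpv,chendeng} and with randomization \citep{chenteng}. We borrow bisection by boundary data, and the idea of a hidden tube, from that literature. Its lower bounds do not apply here, because the maps whose zeros it hides are far from one-to-one. Our test is related to the homological coverage criterion of \citet{desilva} for sensor networks.

Section~\ref{sec:algorithm} formulates the problem and describes the algorithm. Section~\ref{sec:analysis} states the main theorem, and Section~\ref{sec:proofs} proves it. Section~\ref{sec:examples} gives examples. The Appendix proves a lemma on lattice paths.

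\section{Mathematical Formulation and Algorithm Description}\label{sec:algorithm}

\subsection{Mathematical Formulation}

Fix integers $n\ge m\ge2$ and $s\ge1$. Let $\pa=[0,1]^m$, $f:\pa\to\R^n$ and $\M=f(\pa)$. Write $|f|_s$ for the largest Lipschitz constant of the partial derivatives of $f$ of order $s-1$. Balls $B(y,r)$ are open, $A^r$ is the open $r$-neighborhood of $A$, and $e_i$ is the $i$th unit vector. Homology has coefficients in $\Z_2$.

A \emph{run} is one evaluation of $f$. A \emph{procedure} chooses runs $x_1,x_2,\ldots$ in turn, using the earlier results and, if it is randomized, a random seed. Every design point counts as a run, and computation between runs is free. A design $\{x_i\}$ is \emph{$\epsilon$-filling} if
\[
\max_{y\in\M}\,\min_i|y-f(x_i)|\le\epsilon .
\]
This is the criterion of \citet{wang}. In the lower bounds we allow \emph{enhanced} runs, which return the germ of $f$ at the chosen point, and hence all of its derivatives there.

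\citet{rzq} measure error by the Kantorovich--Rubinstein distance $\mathcal W_1$ from a target distribution $\eta$ on $\M$. The two criteria are closely related. For an $\epsilon$-filling design, moving the mass of $\eta$ to the nearest outputs gives weights with $\mathcal W_1$ error at most $\epsilon$. Conversely, if a set of $\eta$-measure $c$ is farther than $\epsilon$ from all outputs, then every choice of weights has error at least $c\epsilon$.

\subsection{Algorithm Description}

The inputs are $\epsilon$, a bound $\Lambda\ge|f|_s$, and the constant $\kappa\ge1$ of assumption A3 below. Put
\[
r=\frac{\epsilon}{12(1+\kappa)} .
\]
A cube of \emph{generation} $j$ is a closed dyadic subcube of $\pa$ of side $2^{-j}$. On each cube of generation $J$, let $\tilde f$ be the polynomial of degree $s$ in each variable that interpolates $f$ at the $(s+1)^m$ equally spaced nodes, vertices included. Then $\tilde f$ is continuous, and its restriction to a face depends only on the nodes of that face. Interpolation is a bounded operator that reproduces Taylor polynomials, so $|f-\tilde f|\le C_0\Lambda2^{-Js}$ with $C_0=C_0(m,s)$. Let $J\ge0$ be the least integer for which this bound is at most $r$. Thus
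\begin{equation}\label{eq:interp}
|f-\tilde f|\le r\quad\text{on }\pa .
\end{equation}
The algorithm computes only the parts of $\tilde f$ that it needs.

For a cube $Q$ of generation at most $J$, choose a finite subset of $\tilde f(\partial Q)$ that comes within $r$ of every point of $\tilde f(\partial Q)$. Let $U_Q$ be the union of the balls of radius $3r$ around its points. By \eqref{eq:interp},
\begin{equation}\label{eq:U}
f(\partial Q)^r\subseteq U_Q\subseteq f(\partial Q)^{4r}.
\end{equation}
Call $Q$ \emph{settled} if the $(m-1)$-cycle $\tilde f|_{\partial Q}$ is a boundary in $U_Q$. By the nerve theorem this can be decided by solving a finite linear system over $\Z_2$. When $n=m=2$, it means that the closed curve $\tilde f|_{\partial Q}$ winds an even number of times around every hole of $U_Q$.

\begin{algorithm}[ht]
\caption{Space Filling from Boundaries}\label{alg}
\begin{algorithmic}
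\State $S\gets\emptyset$; \Call{Examine}{$\pa$};
\State Choose a maximal $X\subseteq S$ whose values under $\tilde f$ are pairwise at least $\epsilon/2$ apart;
\State Run $f$ at the points of $X$ and \Return $X$;
\Statex
\Function{Examine}{$Q$}
\If{$Q$ has generation $J$}
\State Run $f$ at the nodes of $Q$; $S\gets S\cup Q$;
\Else
\State Run $f$ at the nodes of $\partial Q$;
\If{$Q$ is settled}
\State $S\gets S\cup\partial Q$;
\Else
\State Apply \textsc{Examine} to each of the $2^m$ children of $Q$;
\EndIf
\EndIf
\EndFunction
\end{algorithmic}
\end{algorithm}

Note that a cube may be settled even though $f$ varies greatly on it. The test asks only whether the interior adds anything to the outputs found on the boundary.

\section{Complexity and Optimality Analysis}\label{sec:analysis}

Let $\mathcal F$ be the class of models that satisfy the following assumptions.
\begin{itemize}
\item[A1.] $f$ is one-to-one and $|f|_s\le\Lambda$.
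\item[A2.] $\M$ can be covered by $M$ balls of radius $\epsilon$.
\item[A3.] $\M$ lies in a topological $m$-manifold $\N\subseteq\R^n$, possibly with boundary, with $H_m(\N)=0$, and there is a continuous $\pi:\M^\epsilon\to\N$ with $|\pi(y)-y|\le\kappa\dist(y,\M)$.
\end{itemize}
The algorithm is not told $M$, $\N$ or $\pi$, and the Jacobian of $f$ may degenerate. Assumption A3 concerns only the set $\M$. Given A1, it holds in each of the following cases:
\begin{itemize}
\item $n=m$, with $\N=\R^m$, $\pi$ the identity and $\kappa=1$;
\item $\M$ has reach at least $\epsilon$, with $\N=\M$, $\pi$ the nearest-point map and $\kappa=1$;
\item $\M$ lies in the graph $\N$ of an $L$-Lipschitz map $\R^m\to\R^{n-m}$, with $\pi$ the vertical projection and $\kappa=1+L$.
\end{itemize}
Set $T=(\Lambda/\epsilon)^{m/s}$. From now on $c$ and $C$ denote positive constants that depend only on $m,n,s,\kappa$ and may change from line to line.

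\begin{theorem}\label{thm}
There are constants $c,C,M_0$, depending only on $m,n,s,\kappa$, such that the following hold.
\begin{itemize}
\item[(i)] For every $f\in\mathcal F$, Algorithm~\ref{alg} returns an $\epsilon$-filling design whose outputs are pairwise at least $\epsilon/3$ apart. It makes at most $C(M+M^{1/m}T^{1-1/m})$ runs.
\item[(ii)] Let $M_0\le M\le T$. Consider a procedure that makes at most $N$ enhanced runs, where
\[
N\le\begin{cases}
c\,M^{1/m}T^{1-1/m}&\text{if it is deterministic or }m\ge3,\\
c\,\sqrt{MT}\,/\log^2(2T/M)&\text{if it is randomized and }m=2.
\end{cases}
\]
Then there is an $f\in\mathcal F$ for which, with probability at least $3/5$, a fraction at least $c$ of the volume of $\M$ is farther than $\epsilon$ from all the outputs. This $f$ is a $C^\infty$ diffeomorphism of $\pa$ onto an $m$-dimensional cube that does not depend on the procedure.
\end{itemize}
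\end{theorem}

The proof is in Section~\ref{sec:proofs}. We first comment on what the theorem says.

For $M_0\le M\le T$, the two parts give \eqref{eq:law}. Relative to $M$, learning the whole model costs a factor $T/M$, and the best sequential design costs a factor $(T/M)^{1-1/m}$. In the plane, therefore, the overhead is replaced by its square root. The saving weakens as $m$ grows. Since (ii) leaves a fixed fraction of $\M$ uncovered, it also bounds from below the cost of approximating the uniform distribution on $\M$ with $\mathcal W_1$ error less than $c\epsilon$. In particular it applies to both algorithms of \citet{rzq}.

The proof also covers inverse design. Given a diffeomorphism $f$ with $|f|_s\le\Lambda$ and a single target $y\in\M$, finding $x$ with $|f(x)-y|\le\epsilon$ requires $cT^{1-1/m}$ runs in the worst case when $T$ is large, with the same logarithmic exception. So, in order of magnitude, injectivity does not make nonlinear equations easier to solve.

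The theorem has limits. The constants depend on the dimension. We do not know whether the logarithm for randomized procedures in the plane can be removed. Finally, the hard models have invertible but very badly conditioned Jacobians, so (ii) says nothing about classes with a fixed bound on the condition number.

\section{Proofs}\label{sec:proofs}

The two parts of Theorem~\ref{thm} rest on the next two propositions.

\begin{proposition}\label{prop:test}
Let $f\in\mathcal F$.
\begin{itemize}
\item[(i)] If $Q$ is settled, then $f(Q)\subseteq f(\partial Q)^{\epsilon/3}$.
\item[(ii)] At most $CM$ cubes of any one generation $j\le J$ are unsettled.
\end{itemize}
\end{proposition}

Let $B^*=B(-12e_m,1/4)\subset\R^m$. For an integer $R$, let $\mathcal G_R$ be the set of $C^\infty$ diffeomorphisms $F$ of $\R^m$ that equal the identity outside $B(0,40)$ and satisfy $|\partial^\alpha F|\le C_1R^{|\alpha|}$ for $1\le|\alpha|\le s$. Here $C_1=C_1(m,s)$ is a sufficiently large constant.

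\begin{proposition}\label{prop:hard}
There are constants $c$ and $R_0$ such that the following hold for $R\ge R_0$.
\begin{itemize}
\item[(i)] An adversary can answer $q=\lfloor cR^{m-1}\rfloor$ successive enhanced runs so that, at every stage, the answers agree with some $F\in\mathcal G_R$ and no output lies in $B^*$.
\item[(ii)] Let $q=\lfloor cR^{m-1}\rfloor$ if $m\ge3$, and $q=\lfloor cR/\log^2R\rfloor$ if $m=2$. There is a random $F\in\mathcal G_R$ for which every procedure with $q$ enhanced runs obtains an output in $B^*$ with probability at most $1/10$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:test}]
By invariance of domain, $f(\operatorname{int}Q)$ is open in $\N$. The straight-line homotopy from $f|_{\partial Q}$ to $\tilde f|_{\partial Q}$ stays in $U_Q$. Hence $Q$ is settled exactly when $f|_{\partial Q}$ bounds in $U_Q$.

For (i), apply $\pi$ to a chain in $U_Q$ bounded by $f|_{\partial Q}$. Since $\pi$ fixes $\M$, the result is a chain $\zeta$ in $\N$ with the same boundary. By \eqref{eq:U} and A3, it lies in $f(\partial Q)^{4(1+\kappa)r}=f(\partial Q)^{\epsilon/3}$. Suppose that some $y\in f(Q)$ is outside this set. Then $y\in f(\operatorname{int}Q)$, and the $m$-cycle $f|_Q+\zeta$ has the same class in $H_m(\N,\N\setminus\{y\})$ as $f|_Q$. By excision that class is nonzero. This contradicts $H_m(\N)=0$.

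For (ii), let $Q$ be unsettled. Then $f(Q)\not\subseteq U_Q$, so some $y_Q\in f(Q)$ has distance at least $r$ from $f(\partial Q)$. Let $Q'$ be another unsettled cube of the same generation, and suppose that $|y_Q-y_{Q'}|<r/(1+\kappa)$. The image under $\pi$ of the segment from $y_Q$ to $y_{Q'}$ is a path in $\N\cap B(y_Q,r)$ joining these points, so it avoids $f(\partial Q)$. The set $f(\operatorname{int}Q)$ is both open and closed in $\N\setminus f(\partial Q)$. Hence $y_{Q'}\in f(\operatorname{int}Q)\cap f(Q')$, contradicting injectivity. The points $y_Q$ are therefore $r/(1+\kappa)$-separated, and by A2 there are at most $CM$ of them.
\end{proof}

Proposition~\ref{prop:hard} needs three lemmas. The first says that the end of a lattice path is hard to find. The second turns a path into a diffeomorphism. The third prevents the diffeomorphism from revealing the order in which the path visits its vertices.

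Put $d=m-1$ and $\Gamma=\{-R,\ldots,R\}^d\times\{0,\ldots,R\}$. A \emph{path} is a self-avoiding lattice path $\gamma$ in $\Gamma$ that starts at the origin. A \emph{query} at a vertex reveals whether it is on $\gamma$, and its predecessor and successor if it has them.

\begin{lemma}\label{lem:path}
For all sufficiently large $R$ the following hold.
\begin{itemize}
\item[(i)] During any $R^{m-1}/(4m)$ queries, an adversary can maintain a path whose last vertex has not been queried. In response to a query it changes the path only by prolonging it through vertices that were not queried earlier.
\item[(ii)] There is a random path for which any algorithm with $q$ queries hits the last vertex with probability at most $Cq/R^{m-1}$ if $m\ge3$, and at most $Cq\log^2R/R$ if $m=2$.
\end{itemize}
\end{lemma}

The proof is in the Appendix. We next thicken a path into a tube. Let $D$ be the closed unit ball of $\R^d$. Fix a smooth nondecreasing function $\omega$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

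For each direction $v\in\{\pm e_i\}$, fix an orthonormal frame of $v^\perp$ which, followed by $v$, is positively oriented. For $v=e_m$ take $e_1,\ldots,e_d$. For each pair of directions with $v'\ne-v$, fix a smooth embedded arc, parametrized by $[0,1]$, that enters the unit cube at the center of a face in direction $v$, runs through the interior, and leaves at the center of a face in direction $v'$. Take it straight and of unit speed near its ends. Since $SO(d)$ is connected, the arc has a smooth normal frame that equals the fixed frames near the ends. Thickening by a small radius $r_0$ gives an embedding of $D\times[0,1]$ that meets the boundary of the cube only in its two end discs. There are finitely many such embeddings.

Let $h=1/(mR)$. The \emph{cell} of $v\in\Gamma$ is the closed cube of side $h$ centered at $h(v+e_m/2)$. Let $\gamma$ have $k$ vertices, and put $\ell=kh$. We regard $\gamma$ as entering its first cell in direction $e_m$ and going straight through its last cell. Define a smooth embedding $\iota:D\times[-20,\ell]\to B(0,25)$ as follows. On $D\times[(j-1)h,jh]$, use the appropriate embedding above, rescaled to the $j$th cell of $\gamma$. For $\tau\le0$, put
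\[
\iota(u,\tau)=(w(\tau)u,\tau),\qquad w(\tau)=1-(1-r_0h)\,\omega(\tau+5).
\]
The images of these $k+1$ closed cylinders are the \emph{pieces} of the tube. The piece in the $j$th cell has \emph{offset} $\tau_0=(j-1)h$. The piece with $\tau\le0$ is the \emph{mouth} and has offset $0$. Regarding $u$ and $\tau$ as functions on the tube, we have three properties.
\begin{itemize}
\item[T1.] $\iota(u,\tau)=(u,\tau)$ for $\tau\le-5$, and $\iota(D\times[-9,\ell])\subset B(0,10)$.
\item[T2.] $|\partial^\alpha(u,\tau/h)|\le CR^{|\alpha|}$ for $1\le|\alpha|\le s$.
\item[T3.] A query at $v$ determines the piece in the cell of $v$, and the functions $u$ and $\tau-\tau_0$ on it.
\end{itemize}
On the cells, T2 follows by scaling. On the mouth, it follows from $u=(x_1,\ldots,x_d)/w(x_m)$, $|u|\le1$ and $w\ge r_0h$.

We now slide the tube along itself, and then shrink $B(0,10)$. Given a smooth function $Z$ on $D$ and parameters $a,\delta\in(0,1)$ and $\varrho\in(0,1/8]$, define
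\begin{align*}
b(u)&=-15+9\,\omega(4|u|-1),\\
g(u,\tau)&=b(u)+a\big(\tau+Z(u)\big)-\big(6+b(u)\big)\,\omega\Big(\tfrac{3(\tau-\ell)}{h}+3\Big),\\
\vartheta(u,\tau)&=\omega\big(\tau-b(u)+3\big)\,\Big[1-\omega\Big(\tfrac{3(\tau-\ell)}{h}+2\Big)\Big]\,\omega\Big(\tfrac{3/4-|u|}{\varrho}\Big),\\
\chi&=\vartheta g+(1-\vartheta)\tau .
\end{align*}
Let $\psi(\iota(u,\tau))=\iota(u,\chi(u,\tau))$, and let $\psi$ be the identity off the tube. Finally put
\[
\Pi(y)=\big(\delta+(1-\delta)\,\omega(|y|-10)\big)\,y .
\]

\begin{lemma}\label{lem:diffeo}
Fix $R$, $\varrho$, and a family of functions $Z$ that is bounded in $C^s(D)$. One can choose $a$ and $\delta$, independently of $\gamma$ and $Z$, so that the following hold.
\begin{itemize}
\item[(i)] $\Pi\circ\psi$ is a $C^\infty$ diffeomorphism of $\R^m$ equal to the identity outside $B(0,25)$.
\item[(ii)] $|\partial^\alpha(\Pi\circ\psi)|\le CR^{|\alpha|}$ for $1\le|\alpha|\le s$, where $C=C(m,s)$.
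\item[(iii)] The preimage of $B^*$ lies in the interior of the last cell of $\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
There are finitely many paths, so we can choose $a$ such that $a(\tau+Z(u))$ and its derivatives up to order $s$ are always bounded by $1$. Then $b-1\le g\le-5$ and $\partial_\tau g\ge a$. We have
\[
\partial_\tau\chi=\vartheta\,\partial_\tau g+(1-\vartheta)+(g-\tau)\,\partial_\tau\vartheta .
\]
Where $\partial_\tau\vartheta>0$ we have $\tau\le b-2<g$. Where $\partial_\tau\vartheta<0$ we have $\tau>0>g$. Hence $\partial_\tau\chi>0$. Also $\vartheta$ vanishes near the boundary of $D\times[-20,\ell]$, so $\psi$ is a diffeomorphism. The map $\Pi$ is radial with radial derivative at least $\delta$, and it is the identity outside $B(0,11)$. This proves (i).

For (ii), choose $\delta$ so small that the derivatives of $\delta\psi$ of orders $1,\ldots,s$ are bounded by $1$ for all $\gamma$ and $Z$. This handles every $x$ with $|\psi(x)|<10$, since $\Pi\circ\psi=\delta\psi$ near such a point. The derivatives of $\Pi$ are bounded uniformly in $\delta$, which handles every $x$ near which $\psi$ is the identity.

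Any other $x$ lies in the tube and has $\chi<-9$, by T1. If $|u|>1/2$, then $b=-6$, so $\chi(u,\cdot)$ is the identity on $[-20,-9]$. Monotonicity would then give $\tau<-9$, and $\psi$ would be the identity near $x$. Hence $|u|\le1/2$. Then $\chi(u,\ell-2h/3)\ge-7$, so $\tau<\ell-2h/3$. Near $x$ we therefore have $\vartheta=\omega(\tau-b+3)$, and $\chi$ has bounded derivatives as a function of $(u,\tau/h)$. Moreover $\psi=(u,\chi)$ near $x$, by T1. Now (ii) follows from T2 and the chain rule.

For (iii), $\Pi$ fixes $B^*$ pointwise, and each point of $B^*$ equals $\iota(u,t)$ with $|u|<1/4$ and $-13<t<-11$. For such $u$ we have $\chi(u,\ell-h)\le-14$ and $\chi(u,\ell)=\ell$. So the preimage has $\ell-h<\tau<\ell$.
\end{proof}

The map $\Pi\circ\psi$ reveals more than a query does in two ways. In the thin layer $3/4-\varrho\le|u|\le3/4$, its values trace out earlier parts of the tube. Inside that layer, two runs with the same value of $u$ reveal the difference of their $\tau$ coordinates. The next lemma rules out both.

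\begin{lemma}\label{lem:dither}
Let $W\subset B(0,25)\times B(0,25)$ be compact and symmetric. Suppose that $\{z:(z,z)\in W\}$ and all the sections $\{z:(z',z)\in W\}$ have volume zero. For every $q$ there are $\mu>0$ and a random $C^\infty$ diffeomorphism $\Sigma$ of $\R^m$ with the following properties.
\begin{itemize}
\item[(i)] $\Sigma-\mathrm{id}$ vanishes outside $B(0,40)$, and its derivatives of orders $0,\ldots,s$ are bounded by $1$.
\item[(ii)] Let $x_1,\ldots,x_q$ be chosen in turn, using the germs of $\Sigma$ at the earlier points and randomness independent of $\Sigma$. Put $z_i=\Sigma(x_i)$. With probability at least $0.99$, every pair $(z_i,z_j)$, including those with $i=j$, has distance at least $\mu$ from $W$.
\end{itemize}
\end{lemma}

\begin{proof}
Define
\[
\phi(t)=\sup_{z'}\operatorname{vol}\{z:\dist((z',z),W)\le t\}+\operatorname{vol}\{z:\dist((z,z),W)\le t\}.
\]
Then $\phi(t)\to0$ as $t\to0$. Indeed, for fixed $z'$ the sets are bounded and decrease to null sets. The convergence is uniform in $z'$ by compactness, because only bounded $z'$ matter and the set for $(z',t)$ is contained in the set for $(z'',t+|z'-z''|)$.

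Let $\beta\ge0$ be a smooth function, supported in $[-1,1]^m$, whose integer translates sum to one. Take independent $\xi_{k,\nu}$, uniform on $[-1,1]^m$, and set
\[
\Sigma(x)=x+\sum_{k=1}^q a_k\sum_{\nu\in\Z^m:\,|\lambda_k\nu|\le35}\xi_{k,\nu}\,\beta(x/\lambda_k-\nu).
\]
The parameters are chosen in turn, starting from $\mu_0=1$. Put $\lambda_k=\mu_{k-1}/(16\sqrt m)$. Choose $a_k>0$ so that the $k$th term and its derivatives up to order $s$ are always bounded by $2^{-k}/(2m)$. Then choose $0<\mu_k\le\mu_{k-1}/2$ with
\begin{equation}\label{eq:mu}
(2^m/a_k)^m\,q\,\phi(\mu_k)\le0.01/q .
\end{equation}
Now (i) holds. Also $\Sigma-\mathrm{id}$ is $1/2$-Lipschitz, so $\Sigma$ is a diffeomorphism.

For (ii), reveal after step $i$ every $\xi_{k,\nu}$ with $x_i\in\lambda_k(\nu+[-1,1]^m)$. These coefficients determine the germ at $x_i$. Given the history, the unrevealed coefficients remain independent and uniform. Let $E_k$ be the event that all pairs with $i,j\le k$ have distance at least $\mu_k$ from $W$. Condition on a history in $E_{k-1}$ and on $x_k$. There are three cases.

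If $|x_k|>30$, all pairs involving $z_k$ are far from $W$, and $E_k$ holds.

If $|x_k-x_i|_\infty\le2\lambda_k$ for some $i<k$, then $|z_k-z_i|\le\mu_{k-1}/4$. Each new pair is within $\mu_{k-1}/2$ of an old pair, so again $E_k$ holds.

Otherwise, none of the coefficients $\xi_{k,\nu}$ that act at $x_k$ has been revealed. One of them has weight $\beta\ge2^{-m}$, so the conditional density of $z_k$ is at most $(2^m/a_k)^m$. By \eqref{eq:mu}, $E_k$ fails with conditional probability at most $0.01/q$.

Summing over $k$ proves (ii) with $\mu=\mu_q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
For (i), apply Lemma~\ref{lem:diffeo} with $Z=0$ and $\varrho=1/8$. Treat a run at $x$ as queries to the adversary of Lemma~\ref{lem:path}(i) at the vertices whose cells contain $x$. There are at most $2^m$ of these. Answer with the germ of $\Pi\circ\psi$ for the current path. On every piece but the last, $\chi$ does not involve $\ell$ and $\chi\le\max(\tau,-5)$. So $\psi$ is determined there by that piece and the earlier ones. It follows that prolonging the path changes no earlier answer. The last cell is never queried, so no output lies in $B^*$.

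For (ii), let $W$ be the union, over all paths, of two sets:
\begin{itemize}
\item the pairs $(\iota(u,\tau),\iota(u,\tau'))$ whose entries belong to two distinct pieces;
\item the pairs $(z,z)$ with $z=\iota(u,\tau)$ and $|u|=3/4$.
\end{itemize}
Each section of $W$ lies in finitely many smooth curves, and its diagonal lies in finitely many hypersurfaces. As $m\ge2$, Lemma~\ref{lem:dither} applies and gives $\Sigma$ and $\mu$. By uniform continuity of the finitely many maps $\iota$, we can choose $\varrho$ and $\lambda>0$ so small that the event in Lemma~\ref{lem:dither}(ii) implies, for every path:
\begin{itemize}
\item[(a)] no $z_i$ lies in two pieces, or in the layer $3/4-\varrho\le|u|\le3/4$;
\item[(b)] if $z_i$ and $z_j$ lie in distinct pieces, then $|u(z_i)-u(z_j)|_\infty>2\lambda$.
\end{itemize}
Let $\ell_{\max}=h|\Gamma|$ and $A=100\cdot3^dq\,\ell_{\max}$. With $\beta$ as before but in dimension $d$, put
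\[
Z(u)=\sum_{\nu\in\Z^d}Z_\nu\,\beta(u/\lambda-\nu),
\]
where the $Z_\nu$ are independent and uniform on $[0,A]$. These functions form a bounded family in $C^s(D)$. Choose $a$ and $\delta$ by Lemma~\ref{lem:diffeo}. Let $\gamma$ be the random path of Lemma~\ref{lem:path}(ii), take $\gamma$, $Z$ and $\Sigma$ independent, and set
\[
F=\Pi\circ\psi\circ\Sigma .
\]
By the chain rule $F\in\mathcal G_R$. The runs of a procedure depend on $\Sigma$ only through its germs at the earlier runs. Hence (a) and (b) hold with probability at least $0.99$.

Consider the germ of $\psi$ at a point $z$ that satisfies (a) and is not in the last cell. If $z$ is off the tube or has $|u|>3/4$, it is the identity. Otherwise, near $z$,
\[
\vartheta=\omega(\tau-b+3),\qquad g=b+a(\tau+Z),\qquad\chi\le-5,\qquad\psi=(u,\chi).
\]
On the mouth $\tau$ is a known function, and on the other pieces $\vartheta=1$. If $\tau_0$ is the offset of the piece, then
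\[
\tau+Z(u)=(\tau-\tau_0)+\sum_\nu(Z_\nu+\tau_0)\,\beta(u/\lambda-\nu).
\]
By T3, the germ is therefore determined by queries at the cells containing $z$, together with the numbers $Z_\nu+\tau_0$ for which $u(z)\in\lambda(\nu+[-1,1]^d)$. There are at most $3^d$ such numbers.

We use this to turn the procedure into a path-searching algorithm with at most $2^mq$ queries. The algorithm draws $\Sigma$ itself and computes the answer to each run as above. In place of $Z_\nu+\tau_0$, it uses an independent uniform variable on $[0,A]$ for each pair consisting of a piece and an index $\nu$. It halts when it queries the last vertex, or when (a) or (b) fails.

Compare this simulation with the true experiment, for the same $\gamma$, $\Sigma$ and seed. While (b) holds, each $Z_\nu$ is used with one piece only. At its first use it is uniform and independent of the past, so the law of $Z_\nu+\tau_0$ is within $\ell_{\max}/A$ of uniform in total variation. At most $3^dq$ coefficients are used. The two experiments can thus be coupled to agree up to the halting time with probability at least $0.99$. By Lemma~\ref{lem:diffeo}(iii), an output in $B^*$ requires some $z_i$ in the last cell. Therefore
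\[
\P(\text{some output lies in }B^*)\le0.02+\P(\text{the algorithm queries the last vertex}).
\]
By Lemma~\ref{lem:path}(ii), this is at most $1/10$ when $c$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
For (i), the cubes at which the recursion stops cover $\pa$. By Proposition~\ref{prop:test}(i), every point of $\M$ is within $\epsilon/3$ of $f(S)$. By \eqref{eq:interp} and the maximality of $X$, every point of $f(S)$ is within $\epsilon/2+2r$ of $f(X)$. Since $2r\le\epsilon/6$, the design is $\epsilon$-filling, and its outputs are at least $\epsilon/2-2r\ge\epsilon/3$ apart. By A2, $|X|\le CM$.

By Proposition~\ref{prop:test}(ii), at most $\min(2^{jm},CM)$ cubes of generation $j$ are examined. Each costs at most $C2^{(J-j)(m-1)}$ runs. Splitting the sum at $2^j=M^{1/m}$, we find that their total cost is at most
\[
C\,2^{J(m-1)}\sum_{j\ge0}\min\big(2^j,\,M2^{-j(m-1)}\big)\le C\,2^{J(m-1)}M^{1/m}.
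\]
Since $2^J\le C\max(1,T^{1/m})$, this proves (i).

For (ii), divide $\pa$ into $K^m$ equal cubes, called tiles. Identify each tile with $[-50,50]^m$ by translation and scaling, and let a member of $\mathcal G_R$ act on it. This gives a $C^\infty$ diffeomorphism $\Phi$ of $\pa$. Put
\[
f=800\,\epsilon K\,(\Phi,0),\qquad\text{so that}\qquad\M=[0,800\,\epsilon K]^m\times\{0\}.
\]
Then $|f|_s\le C\epsilon(KR)^s$, the set $\M$ is covered by $CK^m$ balls of radius $\epsilon$, and A3 holds with the orthogonal projection onto $\R^m\times\{0\}$. So $f\in\mathcal F$ if
\[
K=\lfloor c_1M^{1/m}\rfloor,\qquad R=\lfloor c_1T^{1/m}/K\rfloor,
\]
for a small constant $c_1$. Choose $M_0$ so that $K\ge1$. In each tile, $B^*$ becomes a \emph{target} ball of radius $2\epsilon$ in $\M$, which only runs in that tile can hit. If at least half of the targets contain no output, then a fixed fraction of $\M$ is farther than $\epsilon$ from all outputs.

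Suppose that $R\ge R_0$. Take $q$ from part (i) of Proposition~\ref{prop:hard} if the procedure is deterministic, and from part (ii) otherwise. The number $K^mR^{m-1}$ is of order $M^{1/m}T^{1-1/m}$, and $\log R\le C\log(2T/M)$. So the hypothesis gives $N\le qK^m/10$ when $c$ is small. At most a tenth of the tiles then receive more than $q$ runs.

Against a deterministic procedure, use the adversary of Proposition~\ref{prop:hard}(i) separately in each tile. Fix a consistent map on a tile once it has received $q$ runs, or when the procedure stops. At least nine tenths of the targets are missed.

Against a randomized procedure, use independent copies of the random map of Proposition~\ref{prop:hard}(ii). For a given tile, the maps on the other tiles can be regarded as part of the seed. So its target is hit during its first $q$ runs with probability at most $1/10$. The expected number of targets hit is thus at most $K^m/5$. By Markov's inequality, at least half are missed with probability at least $3/5$. By averaging, the same holds for some fixed $f$.

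If $R<R_0$, then $T\le CM$, and it suffices to treat $N\le cM$. The linear model $f(x)=c_2\epsilon M^{1/m}(x,0)$ belongs to $\mathcal F$ for small $c_2$, because $M\le T$. For small $c$, any $cM$ closed balls of radius $\epsilon$ cover at most half of its image.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}{(Exponential Model)}
Consider \eqref{eq:exp} with $L\ge1$ and $\epsilon\le1$. By symmetry, the triangle $\theta_1\le\theta_2$ already produces all of $\M$. Parametrize the triangle by the unit square, using a fixed bi-Lipschitz map scaled by $L$. The first two outputs determine the pair $\{e^{-\theta_1},e^{-\theta_2}\}$, so A1 holds with $s=1$ and $\Lambda=O(L)$. The outputs satisfy
\[
y_3=y_2^2-\tfrac12(y_1^2-y_2)^2,\qquad(y_1,y_2)\in[0,2]^2 .
\]
Hence $\M$ lies in a fixed Lipschitz graph, A3 holds, and $M=O(\epsilon^{-2})$. Algorithm~\ref{alg} fills $\M$ with $O(L\epsilon^{-2})$ runs, although the Jacobian vanishes on the diagonal. Independent uniform inputs need at least order $L^2\epsilon^{-2}$ runs for small $\epsilon$, because a fixed patch of $\M$ comes from a parameter set of bounded area.
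\end{example}

\begin{example}{(ODE Models)}
Let $f$ be the time-$t$ flow of a differential equation on $\R^m$, restricted to initial states in $\pa$. Suppose that the vector field is locally Lipschitz with one-sided Lipschitz constant $L\ge0$, and that the trajectories from $\pa$ stay in a fixed bounded set. Uniqueness of solutions and Gronwall's inequality give A1 with $s=1$ and $\Lambda=e^{Lt}$. Assumption A3 is automatic, and $M=O(\epsilon^{-m})$ for $\epsilon\le1$. Algorithm~\ref{alg} therefore fills the reachable set with $O(e^{(m-1)Lt}\epsilon^{-m})$ simulations. The general bound of \citet{liu} for independent sampling is $e^{mLt}\epsilon^{-m}$, up to constants and logarithms.
\end{example}

\begin{example}{(The Assumptions Are Needed)}\label{eg:needed}
Let $T$ and $M$ exceed suitable constants. With $\beta$ as in the proof of Lemma~\ref{lem:dither}, consider
\[
f(x)=(\epsilon x,0)+3\epsilon\,\beta\big((x-x_0)/h\big)\,e,\qquad h=CT^{-1/m},
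\]
where $x_0$ is drawn uniformly from $cT$ positions with disjoint supports. Then $|f|_s\le\Lambda$ and A2 holds. For $e=e_1$ or $e=e_{m+1}$, an $\epsilon$-filling design must have a run in the support of the bump. Achieving this with probability $1/2$ takes order $T$ runs. If $n=m$ and $e=e_1$, all assumptions other than injectivity hold. If $n>m$ and $e=e_{m+1}$, all assumptions other than A3 hold.

Sequential choice is needed as well. Use a single tile, the map of Lemma~\ref{lem:diffeo} with $Z=0$, and a path that ends at a uniformly random vertex. A run chosen in advance lands in the interior of the last cell with probability at most $1/|\Gamma|\le C/T$. So designs fixed in advance need order $T$ runs.
\end{example}

\appendix
\section{Appendix}

We prove Lemma~\ref{lem:path}. Part (i) is the separator argument of \citet{ltt}; see also \citet{gerbner}. Part (ii) uses the relational adversary method of \citet{aaronson}, phrased with an exchangeable pair as in \citet{ou}. For $m=2$ we use an unpredictable walk of the kind built by \citet{hm} and applied to query bounds by \citet{bm}. For $m\ge3$ the order is that of \citet{chenteng}. Their grid instances may contain closed cycles besides the path, and Lemma~\ref{lem:diffeo} needs a single path. We therefore give a different construction, modeled on the nonblocking networks of \citet{clos}.

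\begin{proof}[Proof of Lemma~\ref{lem:path}]
For (i), join two independent uniform vertices of $\Gamma$ by changing one coordinate at a time. This route passes through a given vertex with probability at most $mR^{1-m}$. After at most $R^{m-1}/(4m)$ vertices are deleted, the two vertices are therefore still connected with probability at least $3/4$. So the unqueried vertices always have a component $G$ containing at least three quarters of $\Gamma$, and these components are nested. The adversary starts with the one-vertex path, and keeps a path that meets $G$ exactly in its last vertex. When a query shrinks $G$ to $G'$, it prolongs the path by a shortest route within $G$ to $G'$.

For (ii), we use the following criterion. Let $\gamma,\gamma'$ be random paths and $\Delta,\Delta'$ random sets of vertices such that:
\begin{itemize}
\item $(\gamma,\Delta,\gamma',\Delta')$ has the same law as $(\gamma',\Delta',\gamma,\Delta)$;
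\item the two paths give the same answers outside $\Delta\cup\Delta'$, and $\gamma$ ends in $\Delta\cup\Delta'$;
\item $\P(v\in\Delta\mid\gamma)\le p$ for every vertex $v$.
\end{itemize}
Then $q$ queries hit the end of $\gamma$ with probability at most $2qp$. To see this, fix the seed of the algorithm. Its executions on $\gamma$ and $\gamma'$ coincide up to and including the first query in $\Delta\cup\Delta'$. So success on $\gamma$ implies that the execution on $\gamma$ queries $\Delta$, or the execution on $\gamma'$ queries $\Delta'$. The queries of an execution are determined by its path, so each event has probability at most $qp$.

\medskip\noindent\emph{The case $m\ge3$.}
Let $V=\{1,\ldots,k\}^d$, $\Omega=\{1,\ldots,5k\}^d$ and $L=k^d$. The \emph{route} from a source $v\in V$ to a sink $v'\in V$ via $w\in\Omega$ is the sequence $y^0,\ldots,y^{2d}$ given by
\[
y^i=(w_1,\ldots,w_i,v_{i+1},\ldots,v_d),\qquad y^{2d-i}=(w_1,\ldots,w_i,v'_{i+1},\ldots,v'_d),\qquad0\le i\le d.
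\]
Two routes are \emph{disjoint} if they differ at every stage $0,\ldots,2d$.

Given pairwise disjoint routes, an unused source $v$ and an unused sink $v'$, at least half of all $w$ give a route disjoint from them. Indeed, a collision at stage $i\in\{1,\ldots,d\}$ is possible only with routes whose source shares its last $d-i$ coordinates with $v$. There are at most $k^i$ of these, and for uniform $w$ each collision has probability $(5k)^{-i}$. The later stages are symmetric. The total probability is at most $2\sum_{i\ge1}5^{-i}=1/2$.

We draw each route as a lattice \emph{wire} in $\Z^d\times\Z$, using $2d$ stacked slabs of height $5k+1$. A slab handles one step $y\to y'$, in which only a specified coordinate $i$ may change. Since $d\ge2$, we can fix for that slab a vector $e\in\{e_1,\ldots,e_d\}$ other than $e_i$. With heights measured from the bottom of the slab, the wire follows the segments
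\begin{multline*}
(4y,0)\to(4y,y_i)\to(4y+e,y_i)\to(4y'+e,y_i)\\
\to(4y'+2e,y_i)\to(4y'+2e,5k+1)\to(4y',5k+1).
\end{multline*}
A vertex below the top whose $e$-coordinate is $0$ or $1$ modulo $4$ determines $y$. Every other vertex determines $y'$. So disjoint routes do not meet in the slabs.

From the top of the last slab, the wire steps up once, subtracts $e_1,\ldots,e_d$ in turn, and descends the column $4v'-(1,\ldots,1)$ to height $-1$. It then adds these vectors back and steps up to $(4v',0)$. All $d$ horizontal coordinates of this column are $3$ modulo $4$, whereas a vertex used in the slabs has at most one such coordinate. So the returning part meets no slab part, and returning parts with distinct sinks do not meet.

A \emph{configuration} is an ordering $v_0,\ldots,v_{L-1}$ of $V$, with $v_0$ fixed, together with pairwise disjoint routes from each $v_{j-1}$ to $v_j$. Its wires, preceded by the step $(4v_0,-1)\to(4v_0,0)$, form a self-avoiding path. After translation, this path starts at the origin and lies in $\Gamma$ if $k=\lfloor cR\rfloor$.

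A \emph{switch} chooses $1\le i<j\le L-1$, deletes the routes into $v_i$ and $v_j$, and adds routes $v_{i-1}\to v_j$ and $v_{L-1}\to v_i$ that preserve disjointness. The result is a configuration with the ordering
\[
v_0,\ldots,v_{i-1},\quad v_j,\ldots,v_{L-1},\quad v_i,\ldots,v_{j-1}.
\]
Deleting the new routes and restoring the old ones is again a switch. This defines an involution on the pairs consisting of a configuration and a switch.

Choose such a pair uniformly. Let $\gamma$ and $\gamma'$ be the paths before and after the switch, and let $\Delta$ and $\Delta'$ be the vertex sets of the deleted and added wires. The involution gives the first condition of the criterion. The second holds because all changed edges lie on these wires, and the end $(4v_{L-1},0)$ of $\gamma$ lies in $\Delta'$. For the third, note that every configuration has between $|\Omega|^2/4$ and $|\Omega|^2$ switches for each $(i,j)$. Given the configuration, a particular route is therefore deleted with probability at most
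\[
4(L-2)\Big/\binom{L-1}{2}=\frac{8}{L-1}.
\]
A vertex lies on at most two wires, so we may take $p=16/(L-1)\le C/R^{m-1}$.

\medskip\noindent\emph{The case $m=2$.}
Let $L=\lfloor\log_2R\rfloor$. With $\xi_{j,i}$ independent and uniform on $[0,1]$, put
\[
Y(0)=0,\qquad Y(t+1)=Y(t)+\frac1L\sum_{j=0}^{L-1}\xi_{j,\lfloor t/2^j\rfloor},\qquad0\le t<2^L .
\]
The path $\gamma$ goes from $(\lfloor Y(t)\rfloor,t)$ to $(\lfloor Y(t+1)\rfloor,t+1)$ by one step up, followed if necessary by one step right. Choose $t_0$ uniformly from $\{0,\ldots,2^L-1\}$. Obtain $Y'$ and $\gamma'$ by redrawing all $\xi_{j,i}$ with $i2^j\ge t_0$. Let $\Delta$ be the part of $\gamma'$ above height $t_0$, and let $\Delta'$ be the part of $\gamma$ above height $t_0$. The paths agree up to that height and both leave it upward, so the first two conditions hold.

For $t>t_0$, the interval $[t_0,t)$ contains a block $[i2^j,(i+1)2^j)$ with $j<L$ and $2^j\ge(t-t_0)/4$. Its redrawn coefficient contributes to $Y'(t)$ an independent term that is uniform on an interval of length $2^j/L$. A vertex $(y,t)$ can lie on $\gamma'$ only if $|Y'(t)-y|\le2$. Hence
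\[
\P\big((y,t)\in\Delta\mid\gamma\big)\le2^{-L}\sum_{t_0<t}\frac{16L}{t-t_0}\le\frac{C\log^2R}{R}.\qedhere
\]
\end{proof}

\end{document}
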